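# Optimization via Viscous Feedback: A Cube-Root Threshold for Smooth Objectives in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen, Gao, Yan and Zhang (2024) maximize a function over a box through $n$ rounds of two-armed decisions. The decisions follow the sign of the gradient of the solution to an HJB equation with viscosity $\epsilon^2/2$, and this strategy is stated to be asymptotically optimal as $n\to\infty$ and $\epsilon\to0$. We show that the statement fails for a fixed smooth function of two variables, and we determine how fast $\epsilon$ must vanish when the arms have bounded noise of positive variance.

For objectives with bounded and Lipschitz gradient, the regret is $O((n\epsilon^3)^{2/3}+n^{-1/12})$. This bound holds for every control system with bounded smooth dynamics. The threshold is sharp up to a logarithm: on the cube in dimension $d\ge4$, the worst-case regret stays bounded away from zero once $n\epsilon^3\ge C\log n$.

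In the two-armed model with convex Lipschitz objectives and $d\ge2$, the critical scale is $\epsilon\approx n^{-1/4}$ instead. For general Lipschitz objectives we prove optimality when $n^{-1}\ll\epsilon\ll n^{-2/5}$ and leave the exact exponent open.

**Keywords:** global optimization, strategic sampling, HJB equation, vanishing viscosity, feedback synthesis, bang-bang control

## 1 Introduction

Consider the problem
$$\max_{x\in\Gamma}f(x),\qquad \Gamma=\prod_{j=1}^d[\underline\mu_j,\overline\mu_j],\tag{1.1}$$
where $f$ may have many local maxima. Chen et al. (2024) attach to coordinate $j$ a two-armed machine with means $\underline\mu_j$ and $\overline\mu_j$. Their Strategic Law of Large Numbers identifies (1.1) with the best limiting value of $Ef(S_n/n)$, where $S_n$ is the sum of $n$ strategically chosen draws. Their concrete candidate for an optimal strategy solves a viscous Hamilton–Jacobi–Bellman (HJB) equation and pulls the upper arm of machine $j$ whenever $\partial_ju_\epsilon>0$. This *PDE strategy* also motivates their Strategic Monte Carlo Optimization algorithm.

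The construction raises a general question in optimal control. The value function of a deterministic problem has kinks, so it does not directly define a feedback. Adding viscosity removes the kinks and gives a feedback that is optimal for noise of size $\epsilon$. Is that feedback still nearly optimal when the real noise is much smaller? In the two-armed model the real noise has size $n^{-1/2}$.

We answer this question. Theorem 2.1 shows that the answer can be no, contrary to Theorem 2.3 of Chen et al. (2024). The sample mean can remain undecided between two global maximizers until both are out of reach.

Theorem 2.2 shows that a surprisingly small amount of real noise prevents this. For objectives with Lipschitz gradient and any bounded smooth dynamics, the feedback is asymptotically optimal as soon as $n^{-1/2}\gg\epsilon^{3/2}$. The Hamiltonian need not be smooth or strictly convex, and optimal trajectories need not be unique.

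Theorem 2.3 shows that the exponent $3/2$ cannot be improved, already for four two-armed machines. We build objectives on which the strategy detects the real noise and cancels it, and so preserves its own indecision.

The remaining results concern the two-armed model. Theorem 2.4 treats convex and merely Lipschitz objectives. Theorem 2.5 shows that a *fixed* smooth objective can cause failure only if it has several global maximizers, as symmetric objectives often do.

**Related Literature:**

(i) **Vanishing viscosity.** Rates for the convergence of *values* go back to Crandall and Lions (1984); see Chaintron and Daudin (2025) for a recent sharp rate. Fleming (1971) studies small-noise limits of optimal controls in regions where the deterministic value function is smooth. Qiu (2026) applies viscous feedback to optimization, with the state driven by the same noise as in the equation. To our knowledge, no earlier result identifies how much mismatch between the two noise levels is tolerable near singularities.

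(ii) **Feedback synthesis.** Krasovskii and Subbotin (1988) and Clarke et al. (1997) handle nonsmooth value and Lyapunov functions by different, sample-and-hold constructions. Khanin and Sobolevski (2016) study motion along shocks in the opposite time direction, in which shocks attract trajectories.

(iii) **Mechanisms.** Our two-dimensional example resembles a counterexample to sign gradient descent in Karimireddy et al. (2019). The four-dimensional example uses motion against an applied force, known in physics as absolute negative mobility (Eichhorn et al., 2002). The convex case uses entropy increments in the spirit of Benjamini et al. (2015).

**Outline of the rest of the paper:** Section 2 states the model and the results. Section 3 constructs the hard test functions. Section 4 concludes. Appendix A contains all proofs.

## 2 Theory and Algorithms

### 2.1 Framework: Viscous Feedback

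Let $\xi_1,\xi_2,\dots$ be i.i.d. vectors in $\mathbb R^d$. Their coordinates are independent, have mean zero and variance $\sigma^2>0$, and are bounded by $\delta$. Let $\mathcal A$ be a compact metric space of actions. Let $b:\mathbb R^d\times\mathcal A\to\mathbb R^d$ be bounded and continuous, together with its first two derivatives in $x$. From a nonrandom $X_0$, the state evolves by
$$X_{k+1}=X_k+\tfrac1n\big(b(X_k,a_k)+\xi_{k+1}\big),\qquad 0\le k<n.\tag{2.1}$$

For $0<\epsilon\le1$, put $\nu=\epsilon^2/2$, $T=1+\epsilon$ and $H(x,p)=\max_ab(x,a)\cdot p$. For Lipschitz $f$ on $\mathbb R^d$, let $u=u_\epsilon$ be the solution of at most linear growth of
$$\partial_tu+H(x,Du)+\nu\Delta u=0,\qquad u(T,\cdot)=f.\tag{2.2}$$
The *viscous feedback* chooses
$$a_k\in\arg\max_a\ b(X_k,a)\cdot Du(t_k,X_k),\qquad t_k=(k+1)/n,\tag{2.3}$$
with any measurable tie rule. Its regret is
$$R_f(n,\epsilon)=V^*-Ef(X_n),$$
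where $V^*$ is the supremum of $f(y(1))$ over noiseless trajectories $\dot y=b(y,a)$ with $y(0)=X_0$.

In the *two-armed model*, $\mathcal A$ is the vertex set of $\Gamma$, $b(x,a)=a$, and $X_0=\eta/n$ with $\eta\in\Gamma$. Ties go to the lower arm. Then $X_k=S_k/n$, and (2.3) is exactly the PDE strategy of Chen et al. (2024). Moreover $V^*=\max_\Gamma f+O(1/n)$.

We use three classes of objectives:

- $\mathcal F_{\rm Lip}$ consists of the 1-Lipschitz functions on $\mathbb R^d$.
- $\mathcal F_{\rm sm}\subset\mathcal F_{\rm Lip}$ consists of those with 1-Lipschitz gradient.
- $\mathcal F_{\rm cvx}\subset\mathcal F_{\rm Lip}$ consists of the convex ones.

The normalization is harmless, because multiplying $f$ by a positive constant does not change (2.3). Constants $c,C$ may depend on $d$, $b$, $\sigma$ and $\delta$, but not on $n$, $\epsilon$ or the member of the class.

### 2.2 The PDE Strategy Need Not Be Asymptotically Optimal

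**Theorem 2.1 (Failure for a Fixed Objective).** *Consider the two-armed model on $\Gamma=[-1,1]^d$, $d\ge2$. There is a bounded $C^\infty$ function $f$ with bounded derivatives such that*
$$\liminf R_f(n,\epsilon)\ge1\qquad\text{whenever }\epsilon\to0\text{ and }n\epsilon^4\to\infty.$$
*The same conclusion holds for the convex function $x_1+x_2+2|x_1-x_2|$.*

**Remark 2.1.** Theorem 2.3 of Chen et al. (2024) bounds the regret by terms that vanish as $n\to\infty$ and $\epsilon\to0$. One of them is $C\epsilon^2$, with $C$ said to depend on $f$. In their proof, $C$ bounds $D^2u_\epsilon$, which is at least of order $\epsilon^{-2}$ in our example. Their law of large numbers itself is not contradicted.

### 2.3 The Critical Viscosity

**Theorem 2.2 (Regret of Viscous Feedback).** *For every system (2.1), every $f\in\mathcal F_{\rm sm}$, every $n\ge2$ and every $0<\epsilon\le1$,*
$$R_f(n,\epsilon)\le C\big[(n\epsilon^3)^{2/3}+n^{-1/12}\big].$$

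**Theorem 2.3 (Sharpness).** *Consider the two-armed model on $[-1,1]^d$, $d\ge4$. There are $c,C,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$, $n\ge2$ and $n\epsilon^3\ge C\log n$, then some bounded $f\in\mathcal F_{\rm sm}$, depending on $\epsilon$, has $R_f(n,\epsilon)\ge c$.*

**Remark 2.2.** The idea behind Theorem 2.2 is as follows. The feedback loses value at rate $\nu\Delta u$, since it counts on noise that is absent. The real noise gains value from the same curvature, at a rate of order $\Delta u/n$. It therefore suffices to bound this gain. We compare the present value with the value a short time earlier, using the tangent plane at the *present* point. Past actions cannot beat the present maximizer of the Hamiltonian on that plane. The resulting inequalities telescope, and the total gain is $O(n^{-1/3})$.

### 2.4 Other Classes of Objectives

**Theorem 2.4 (Convex and Lipschitz Objectives).** *In the two-armed model, let $n\to\infty$.*

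*(a) If $n\epsilon^4\log n\to0$, then $\sup_{f\in\mathcal F_{\rm cvx}}R_f(n,\epsilon)\to0$.*

*(b) If $n^2\epsilon^5\to0$ and $n\epsilon\to\infty$, then $\sup_{f\in\mathcal F_{\rm Lip}}R_f(n,\epsilon)\to0$.*

Part (b) restores asymptotic optimality under the original Lipschitz hypothesis, for example with $\epsilon=n^{-1/2}$. For $\epsilon=n^{-\alpha}$ with $\alpha>0$, the worst-case regret on the cube behaves as follows.

| Class | Tends to zero | Stays bounded away from zero |
|---|---|---|
| $\mathcal F_{\rm cvx}$ | $\alpha>1/4$ | $\alpha<1/4$, $d\ge2$ |
| $\mathcal F_{\rm sm}$ | $\alpha>1/3$ | $\alpha<1/3$, $d\ge4$ |
| $\mathcal F_{\rm Lip}$ | $2/5<\alpha<1$ | $\alpha<1/3$, $d\ge4$ |

**Theorem 2.5 (Unique Maximizer).** *In the two-armed model, fix $f\in\mathcal F_{\rm sm}$ with a unique maximizer on $\Gamma$. Then $Ef(X_n)\to\max_\Gamma f$ as $n\to\infty$ and $\epsilon\to0$, at any relative speed.*

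## 3 Hard Test Functions

### 3.1 Two Plans in Conflict

The function $x_1+x_2+2|x_1-x_2|$ is the maximum of $3x_1-x_2$ and $3x_2-x_1$. On the square it attains its maximum $4$ at $(1,-1)$ and $(-1,1)$.

Viscosity blends the two gradients in a layer of width about $\epsilon^2$ around the diagonal. In the middle of the layer both partial derivatives are positive, so the strategy moves along the diagonal and serves neither plan. The real noise needs time of order $n\epsilon^4$ to leave the layer. This explains Theorem 2.1.

### 3.2 Cancelling the Noise

For Theorem 2.3 we add two weakly weighted coordinates. Let $M$ be a large constant, and set
$$\kappa=\epsilon/M^3,\qquad \ell=M\epsilon,\qquad w(x)=2x_3-x_4,\qquad y(x)=2(x_1-x_2)+\kappa(x_3+4x_4).$$
Define a standing wave and its derivative by
$$g(s,w)=-\tfrac1\pi\sin\tfrac{5\pi s}2\cos\pi w,\qquad G(s,w)=\partial_wg=\sin\tfrac{5\pi s}2\sin\pi w.$$
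The two plans become
$$A_0(x)=x_1+x_2+y(x)+\frac{\kappa\ell}4\,g\Big(\frac{T+x_2}{2\ell},\frac{2w(x)-T+x_2}{2\ell}\Big),$$
$$B_0(x)=x_1+x_2-y(x)+\frac{\kappa\ell}4\,g\Big(\frac{T+x_1}{2\ell},\frac{2w(x)+T-x_1}{2\ell}\Big).$$
Fix a smooth $\chi$ with $0\le\chi(r)\le|r|$ and $\chi(r)=|r|$ for $|r|\ge1/4$. Fix also a smooth compactly supported $\Theta$ equal to one on $[-10,10]^4$. Our objective is
$$f=\Theta\tilde f,\qquad \tilde f=\frac{A_0+B_0}2+\chi\Big(\frac{A_0-B_0}2\Big).\tag{3.1}$$
The function $f$ and its first two derivatives are bounded uniformly in $\epsilon$. It does not depend on any further coordinates. Setting $\kappa=0$ and deleting $x_3,x_4$ gives the fixed function of Theorem 2.1.

When noise makes $y$ positive, the feedback tilts $x_3$ and $x_4$ upward, which by itself would increase $y$ further. The standing wave converts this tilt into motion close to the direction $(1,-1)$. Such motion *decreases* $x_3+4x_4$ and returns $y$ toward zero. The restoring drift has order $\epsilon$, so it confines $y$ to a range of order $1/(n\epsilon)$. That range fits inside the layer when $n\epsilon^3$ is large. Appendix A makes this description rigorous.

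## 4 Conclusion

For smooth control problems, a feedback designed for noise of size $\epsilon$ remains asymptotically optimal when the real noise vanishes but is much larger than $\epsilon^{3/2}$. Four two-armed machines show that this exponent is the best possible.

We have not closed the logarithmic gaps at the thresholds. We have also not determined the exponent for smooth objectives in dimensions below four, or for merely Lipschitz objectives.

# Appendix

## A Lemmas and Proofs

Write $Z=(t,x)$, $\tau=T-t$ and $\nabla=(\partial_t,D)$. We allow negative $t$, keeping $\tau$ bounded. For a Brownian motion $W$, let
$$\bar u(\alpha,\beta,x)=\sup_aEf(Y_1),\qquad dY_s=\alpha\,b(Y_s,a_s)\,ds+\beta\,dW_s,\quad Y_0=x,$$
where the supremum is over progressively measurable controls.

We use the standard verification theory for uniformly parabolic HJB equations (Fleming and Soner, 2006, Chapter IV). The solution $u$ is classical for $t<T$, and
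$$u(t,x)=\bar u(\tau,\epsilon\sqrt\tau,x).\tag{A.1}$$
Weak controls give the same value, and a Markov control maximizing the Hamiltonian is optimal. Comparison holds with classical sub- and supersolutions that have bounded spatial gradient.

By Gronwall's inequality, $\bar u$ is $C$-Lipschitz for $f\in\mathcal F_{\rm Lip}$. Also $V^*=\bar u(1,0,X_0)$ and $f=\bar u(0,0,\cdot)$.

**Lemma A.1.** *Let $f\in\mathcal F_{\rm Lip}$ and $\epsilon\le\tau_0\le1/2$, and let $Z,Z'$ have $\tau,\tau'\ge\tau_0$.*

*(a) We have $|\nabla u(Z)|\le C$ and $|D^2u(Z')-D^2u(Z)|\le C\nu^{-4/3}|Z'-Z|^{1/3}$.*

*(b) With $\omega=C\epsilon/\sqrt{\tau_0}$, the inequality*
$$u(Z')\ge u(Z)+\nabla u(Z)\cdot(Z'-Z)-K|Z'-Z|^2-\omega|t'-t|\tag{A.2}$$
*holds with $K=C$ if $f\in\mathcal F_{\rm sm}$. In the two-armed model it holds with $K=1$ if $f\in\mathcal F_{\rm cvx}$, and with $K=C/(\epsilon\sqrt{\tau_0})$ for every $f\in\mathcal F_{\rm Lip}$.*

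**Proof of Lemma A.1:** (a) The gradient bound follows from (A.1), and it holds for all $\tau\ge\nu$. The rescaled function $v(s,z)=[u(t+\nu s,x+\nu z)-u(t,x)]/\nu$ is therefore $C$-Lipschitz for $|s|\le1$. It solves
$$\partial_sv+\Delta v=-H(x+\nu z,Dv).$$
We apply the interior estimates for the heat equation (Ladyzhenskaya et al., 1968, Chapter IV). The right side is bounded, so the $W^{2,1}_p$ estimate bounds $Dv$ in the parabolic Hölder norm of exponent $2/3$. The right side is then Hölder continuous, and the Schauder estimate bounds $D^2v$ in the same norm. In particular, $D^2v$ is bounded and $1/3$-Hölder in $(s,z)$ near the origin. Scaling back proves (a).

(b) It suffices to prove (A.2) with $\omega/2$ in place of $\omega$ and with some linear form in place of $\nabla u(Z)$. Indeed, letting $Z'\to Z$ then shows that the form has spatial part $Du(Z)$ and time part within $\omega/2$ of $\partial_tu(Z)$.

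Put $\beta=\epsilon\sqrt\tau$. Since $|\epsilon\sqrt{\tau'}-\beta|\le\epsilon|t'-t|/\sqrt{\tau_0}$, we may replace $u(Z')$ by $\bar u(\tau',\beta,x')$.

For a fixed control, $(\alpha,x)\mapsto Y_1$ has bounded first and second derivatives on every sample path. If $f\in\mathcal F_{\rm sm}$, then $\bar u(\cdot,\beta,\cdot)$ is a supremum of functions with $C$-Lipschitz gradient. It is therefore semiconvex, and any subgradient gives the required form. In the two-armed model $Y_1$ is affine in $(\alpha,x)$, so $\bar u(\cdot,\beta,\cdot)$ is convex when $f$ is convex.

Now let $f\in\mathcal F_{\rm Lip}$ in the two-armed model, and let $a$ be optimal at $Z$. Itô's formula gives $f(Y_1)-u(Z)=\beta\int_0^1 Du\cdot dW$, which has $L^2$ norm at most $C\beta$. Set
$$\theta_s=\frac{x'-x+(\tau'-\tau)a_s}\beta,\qquad |\theta_s|\le\bar\theta:=\frac{C|Z'-Z|}\beta.$$
Let $\mathcal M_s$ be the stochastic exponential of $\int\theta\cdot dW$. Under the measure with density $\mathcal M_1$, the process $W'=W-\int\theta\,ds$ is a Brownian motion, and $Y_1=x'+\tau'\int_0^1a\,ds+\beta W'_1$. Hence
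$$\bar u(\tau',\beta,x')\ge E[\mathcal M_1f(Y_1)]=u(Z)+E\big[(f(Y_1)-u(Z))(\mathcal M_1-1)\big].$$
Decompose $\mathcal M_1-1=\int\theta\cdot dW+\int(\mathcal M_s-1)\theta\cdot dW$. The first integral contributes a linear form in $Z'-Z$, of norm at most $C$. If $\bar\theta\le1$, the second integral has $L^2$ norm at most $2\bar\theta^2$, so its contribution is at most $C|Z'-Z|^2/\beta$ in absolute value. If $\bar\theta>1$, the required inequality follows from Lipschitz continuity. ∎

**Lemma A.2.** *Let $f\in\mathcal F_{\rm Lip}$, $n\ge2$ and $\epsilon\le\tau_0\le1/2$. Suppose (A.2) holds for $\tau,\tau'\ge\tau_0$ with some $K\ge1$. Then, with $\Lambda=(K/n)^{1/3}+\omega$,*
$$R_f(n,\epsilon)\le C\big(\tau_0+n\epsilon^2\Lambda+\Lambda^{1/4}\big).$$

**Proof of Lemma A.2:** Since $R_f\le C$, we may assume $\Lambda\le1$. Let $Z_k=(t_k,X_k)$, and let $N$ be the last index with $T-t_N\ge\tau_0$. Write $E_k$ for expectation given $\xi_1,\dots,\xi_k$. Define
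$$\Phi_k=\big(\partial_tu+H(\cdot,Du)\big)(Z_k)=-\nu\Delta u(Z_k),\qquad r_k=\max\{-\Phi_k,0\},$$
$$q_k=nE_k[u(Z_{k+1})-u(Z_k)]-\Phi_k,\qquad \zeta=CK/n+\omega.$$
By Lemma A.1(a), $\Phi_k$ and $q_k$ are bounded. By (A.2) and (2.3), $q_k\ge-\zeta$.

The quantities $|V^*-u(Z_0)|$ and $|u(Z_N)-f(X_n)|$ are at most $C(\tau_0+1/n)$. Summing the increments of $u$ gives
$$R_f\le C(\tau_0+\zeta)+\frac1n\sum_{k<N}Er_k.\tag{A.3}$$

*Step 1: the total gain from curvature is small.* Let $m=\lceil(n/K)^{2/3}\rceil$ and $h=m/n$. For $m\le k\le N$, apply (A.2) with $Z=Z_k$ and $Z'=Z_{k-m}$:
$$u(Z_k)-u(Z_{k-m})\le\nabla u(Z_k)\cdot(Z_k-Z_{k-m})+CKh^2+\omega h.$$
Every past action in this window satisfies
$$b(X_i,a_i)\cdot Du(Z_k)\le H(X_k,Du(Z_k))+Ch,\qquad k-m\le i<k.$$
The accumulated noise contributes at most $C\sqrt m/n$ in expectation. Taking expectations and dividing by $h$, we obtain
$$\frac1m\sum_{i=k-m}^{k-1}E(q_i+\Phi_i)\le E\Phi_k+C(Kh+\omega+m^{-1/2}).$$
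Sum over $k$ and divide by $n$. Apart from $O(m)$ indices at the two ends, every index lies in exactly $m$ windows. The terms $E\Phi_i$ therefore cancel up to $O(h)$, and
$$\frac1n\sum_{k<N}Eq_k\le C(Kh+\omega+m^{-1/2})\le C\Lambda.\tag{A.4}$$
If $m>N$, the same bound follows from $|q_k|\le C$.

*Step 2: the gain controls the loss.* Fix $k<N$ with $r_k>0$, and put
$$\rho=\min\{1/n,\ c\nu r_k^3\},\qquad \bar J=(1,b(X_k,a_k)),\qquad J=\bar J+(0,\xi_{k+1}).$$
Apply (A.2) at $Z_k+\rho J$, once with $Z'=Z_k$ and once with $Z'=Z_{k+1}=Z_k+J/n$. Eliminating the derivative gives
$$n[u(Z_{k+1})-u(Z_k)]\ge\frac{u(Z_k+\rho J)-u(Z_k)}\rho-2\zeta.$$
For small enough $c$, Taylor's formula in $x$ and Lemma A.1(a) give
$$E_ku(Z_k+\rho J)-u(Z_k+\rho\bar J)\ge\frac{\rho^2}{2\nu}\Big(\sigma^2r_k-C(\rho/\nu)^{1/3}\Big)\ge\frac{\sigma^2\rho^2r_k}{4\nu}.$$
Finally, $u(Z_k+\rho\bar J)-u(Z_k)\ge\rho(\Phi_k-\zeta)$ by (A.2). Combining these three inequalities,
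$$q_k+3\zeta\ge\frac{\sigma^2\rho r_k}{4\nu}\ge c\min\Big\{\frac{r_k}{n\nu},\ r_k^4\Big\}.$$
It follows that
$$r_k\le Cn\nu(q_k+3\zeta)+C(q_k+3\zeta)^{1/4},$$
and this is also true when $r_k=0$. Insert it into (A.3), and use (A.4), Jensen's inequality and $\zeta\le C\Lambda$. ∎

**Proof of Theorem 2.2:** Take $\tau_0=(n\epsilon^3)^{2/3}+n^{-1/12}$, which is at least $\epsilon$. If $\tau_0>1/2$, the claim follows from $R_f\le C$. Otherwise Lemma A.1 gives $K=C$ and $\omega\le Cn^{-1/3}$. Thus $\Lambda\le Cn^{-1/3}$, and Lemma A.2 gives the bound. ∎

We next turn to the lower bounds. Put $F(x)=y(x)/(2\epsilon^2)$. Below, $o(1)$ refers to $\epsilon\to0$ with $M$ fixed, and the constants in $O(\cdot)$ do not depend on $M$.

**Lemma A.3.** *Let $\Gamma=[-1,1]^d$ and let $f$ be given by (3.1). Suppose that $0\le t\le1/2$, $x\in[-2,2]^4$ and $|F(x)|\le1/4$. Then*
$$\partial_1u=1+2F+O(M^{-1})+o(1),\qquad \partial_2u=1-2F+O(M^{-1})+o(1).\tag{A.5}$$
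*If also $x_1,x_2=t+o(\epsilon)$, then with $G=G(t/\ell,w(x)/\ell)$,*
$$\frac{\partial_3u}\kappa=F+\frac G2+O(M^{-1})+o(1),\qquad \frac{\partial_4u}\kappa=4F-\frac G4+O(M^{-1})+o(1).\tag{A.6}$$
*For $\kappa=0$, (A.5) holds without the $O(M^{-1})$ terms, both for (3.1) and for $x_1+x_2+2|x_1-x_2|$.*

**Proof of Lemma A.3:** *Step 1: two exact solutions.* Let $\mathcal N[v]=\partial_tv+|Dv|_1+\nu\Delta v$ and $e=(1,-1,1,1)$. Define
$$A(t,x)=EA_0(x+\tau e+\epsilon W_\tau),\qquad B(t,x)=EB_0(x-\tau e+\epsilon W_\tau).$$
The wave terms change $\partial_3$ by at most $\kappa/2$, $\partial_4$ by at most $\kappa/4$, and $\partial_1,\partial_2$ by $O(\kappa)$. So $DA$ has sign pattern $e$ and $DB$ has sign pattern $-e$ everywhere. Consequently $\mathcal N[A]=\mathcal N[B]=0$. Moreover,
$$DA=(3,-1,0,0)+O(\epsilon),\qquad DB=(-1,3,0,0)+O(\epsilon).$$

*Step 2: the layer between them.* Define the $C^2$ function
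$$\psi(Y)=\begin{cases}Y^2/8+5/2,&|Y|\le2,\\ |Y|+\exp(1-|Y|/2),&|Y|\ge2.\end{cases}$$
It satisfies $\psi''=\min\{1/4,(1-|\psi'|)/2\}$ and $|Y|\le\psi\le|Y|+3$. For $\mu\in[\nu/2,2\nu]$, set
$$Y=\frac{A-B}{2\mu},\qquad U_\mu=\frac{A+B}2+\mu\psi(Y),\qquad \lambda=\frac{1+\psi'(Y)}2.$$
Then $DU_\mu=\lambda DA+(1-\lambda)DB$. Because $DA$ and $DB$ have opposite signs,
$$\mathcal N[U_\mu]=\frac\nu\mu\,\psi''\,\Big|\frac{DA-DB}2\Big|^2-2\sum_j\min\{\lambda|\partial_jA|,(1-\lambda)|\partial_jB|\}.$$
The squared norm is $8+O(\epsilon)$. One checks directly that
$$2\min\{3\lambda,1-\lambda\}+2\min\{\lambda,3(1-\lambda)\}=8\psi'',\qquad \min\{\lambda,1-\lambda\}\le2\psi''.$$
Therefore $\mathcal N[U_\mu]=8\psi''(\nu/\mu-1+O(\epsilon))$. With $\mu_\pm=\nu(1\pm C\epsilon)$, we get $\mathcal N[U_{\mu_+}]\le0\le\mathcal N[U_{\mu_-}]$. Since $\psi-Y\psi'$ is bounded, $U_{\mu_\pm}=U_\nu+O(\epsilon^3)$.

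*Step 3: comparison.* Let $\tilde u$ solve (2.2) with terminal value $\tilde f$. Since $\tilde f\le\max\{A_0,B_0\}\le U_{\mu_+}(T,\cdot)$, we have $\tilde u\le U_{\mu_+}$.

For the lower bound take $\mu=\mu_-$. Let $v\in\{\pm1\}^4$ be the sign vector of $DU_\mu$, and put $\mathcal L=\partial_t+v\cdot D+\nu\Delta$. Then
$$\nu\mathcal L\psi(Y)=2(v_1-v_2)\psi'+8\psi''+O(\epsilon)\ge3/2.$$
To see the inequality, note that the first two components of $DU_\mu$ are $1\pm2\psi'+O(\epsilon)$. So the first term is nonnegative, and it is at least $2.4$ when $|\psi'|\ge0.6$. Otherwise $8\psi''\ge1.6$.

Now define
$$\mathcal E=\exp\Big(\frac1{40\nu}-\frac\tau{16\nu}-\frac{\psi(Y)}{12}\Big).$$
It satisfies $\nu\mathcal L\mathcal E/\mathcal E\le\frac1{16}-\frac18+\frac9{144}=0$. Hence
$$\mathcal N[U_\mu-\mathcal E]\ge\mathcal N[U_\mu]-\mathcal L\mathcal E\ge0.$$
At $t=T$ we have $U_\mu-\tilde f=\mu\psi(Y)-\chi(\mu Y)$. Where $|\mu Y|\le1/4$, this is at most $1\le\mathcal E$. Elsewhere it equals $\mu\exp(1-|Y|/2)\le\mathcal E$. Comparison gives $\tilde u\ge U_{\mu_-}-\mathcal E$. For $t\le1/2$ we have $\mathcal E\le\exp(-1/(160\nu))$.

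By (A.1) and the Gaussian tail bound, the cutoff $\Theta$ changes the solution on $[-3,3]^4$ by $O(\exp(-c/\epsilon^2))$. Thus
$$u=U_\nu+O(\epsilon^3)\qquad\text{on }[0,1/2]\times[-3,3]^4.$$

*Step 4: gradients.* If a function $\phi$ of one variable satisfies $|\phi|\le a$ and $\phi''\ge-K'$ on $[-r,r]$, then $|\phi'(0)|\le2a/r+K'r/2$. We apply this to $u-U_\nu$ along coordinate lines, with $r=\sqrt{a/K'}$.

By (A.1), $D^2u\ge-CI$. The second derivative of $U_\nu$ is $O(\epsilon^{-2})$ in directions $1,2$. It is $O(\kappa/\ell+\kappa^2/\nu)=O(1)$ in directions $3,4$. Hence $\partial_j(u-U_\nu)$ is $O(\epsilon^{1/2})$ for $j=1,2$, and $O(\epsilon^{3/2})=o(\kappa)$ for $j=3,4$.

For $\mu=\nu$ we have $Y=4F+O(\kappa\ell/\nu)$, so $2\lambda-1=\psi'(Y)=F+O(M^{-2})$. This proves (A.5).

Before Gaussian averaging, the arguments of $g$ in $A$ and $B$ are
$$\Big(\frac{t+x_2}{2\ell},\frac{2w+x_2-t}{2\ell}\Big)\quad\text{and}\quad\Big(\frac{t+x_1}{2\ell},\frac{2w+t-x_1}{2\ell}\Big).$$
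Both equal $(t/\ell,w/\ell)+o(1)$. The averaging changes $G$ by $O(\epsilon/\ell)=O(M^{-1})$. Substituting into $DU_\nu=\lambda DA+(1-\lambda)DB$ proves (A.6).

For $\kappa=0$ the wave terms are absent. For the convex function, take $\chi=|\cdot|$ and omit the cutoff; then $D^2u\ge0$, and the same proof applies. ∎

Write $\Xi_k=\xi_1+\dots+\xi_k$. Both lower bounds use the following observation.

> (∗) Suppose that, with probability $1-o(1)$, machines 1 and 2 pull their upper arms in each of the first $\lfloor n/2\rfloor$ rounds. Then $R_f\ge1-o(1)$.

Indeed, $\Xi_n/n\to0$ in probability, so the first two coordinates of $X_n$ lie in $[-o(1),1+o(1)]$ with probability $1-o(1)$. There $f\le3+o(1)$. On the other hand $V^*\ge4-o(1)$, and $f(X_n)$ is bounded.

**Proof of Theorem 2.1:** Take $\kappa=0$, so that $F=(x_1-x_2)/\epsilon^2$. By Kolmogorov's inequality, $\max_k|\Xi_k|\le n\epsilon^2/10$ with probability $1-O(1/(n\epsilon^4))$. On this event, as long as both upper arms have been pulled, $|F(X_k)|\le1/5+o(1)$. If $t_k\le1/2$, then (A.5) shows that both are pulled again. Now apply (∗). ∎

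**Proof of Theorem 2.3:** Use (3.1) with $\kappa=\epsilon/M^3$. By Hoeffding's inequality, with probability $1-o(1)$,
$$|\Xi_k-\Xi_j|_\infty\le C_0\sqrt{(k-j)\log n}\qquad\text{for all }0\le j<k\le n,\tag{A.7}$$
where $C_0=3\delta$. We work on this event.

*Step 1: a moving barrier.* Let $\gamma$ be the continuous function with $\gamma(0)=0$ and $\gamma(s+2/5)=\gamma(s)+1$ that has

- slope $1/2$ on $[0,1/50]$ and on $[19/50,2/5]$;
- slope $49/18$ on the *fast* piece $[1/50,19/50]$.

Then $G(s,\gamma(s))\ge0$ for all $s$. On the fast pieces, $G(s,\gamma(s))\ge G_*:=\sin\frac\pi{20}\sin\frac\pi{100}$.

Put $F_*=G_*/100$. Choose $M$ large and then $\epsilon$ small, so that the errors in (A.5) and (A.6) are at most $F_*/2$ and $8/M^2\le F_*/2$.

We claim that $F_k:=F(X_k)$ satisfies $|F_k|\le3F_*$ for all $k\le n/2$. Suppose $k$ is the first violation. By (A.5), both upper arms were pulled in all earlier rounds. By (A.7) and $n\epsilon^3\ge C\log n$, the first two coordinates of $X_i$ equal $t_i+o(\epsilon)$ for $i\le k$. So (A.6) applies for $i<k$.

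The main terms in (A.6) are odd in $(F,w)$, so we may assume $F_k>3F_*$. The initial value and the increments of $F_i$ are $O(1/(n\epsilon^2))=o(1)$. Hence there is $j<k$ with
$$F_j\le F_*+o(1),\qquad F_*\le F_i\le3F_*\quad(j\le i<k).\tag{A.8}$$
Set $d_i=w(X_i)/\ell-\gamma(t_i/\ell)-2m$, where the integer $m$ is chosen so that $0\le d_j<2$.

*Step 2: the barrier is not crossed.* Suppose $j\le i<k$ and $|d_i|\le F_*/10$. Then $G\ge-\pi F_*/10$, and (A.6) gives $\partial_3u>0$. So the drift of $w=2x_3-x_4$ is at least $1$.

If the step also meets a fast piece, then $G\ge99F_*$, and (A.6) gives $\partial_4u<0$. The drift of $w$ is then $3$. In both cases the drift exceeds the slope of $\gamma$ by at least $1/4$, so
$$d_{i+1}-d_i\ge\frac{1/4+w(\xi_{i+1})}{n\ell}.$$
By (A.7), any run of such steps decreases $d_i$ by at most $9C_0^2\log n/(n\ell)=o(1)$. Single steps also change $d_i$ by $o(1)$. So $d_i$ cannot cross the interval $[-F_*/10,0]$ downward, and $d_k\ge-F_*/10$.

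Put $h=(k-j)/n$. Since $\gamma(s')-\gamma(s)\ge\frac52(s'-s)-1$ for $s'\ge s$, we conclude that
$$w(X_k)-w(X_j)\ge\tfrac52h-4\ell.$$

*Step 3: the restoring drift.* Let $\varrho=C_0\sqrt{h\log n/n}$. From round $j$ to round $k$, the difference $x_1-x_2$ increases by at most $2\varrho$, and $x_3$ increases by at most $h+\varrho$. Since $x_3+4x_4=9x_3-4w$,
$$y(X_k)-y(X_j)\le4\varrho+\kappa(9h+9\varrho-10h+16\ell)\le5\varrho-\kappa h+16\kappa\ell.$$
Maximizing over $h$ and dividing by $2\epsilon^2$ gives
$$F_k-F_j\le\frac{4C_0^2M^3\log n}{n\epsilon^3}+\frac8{M^2}\le F_*,$$
provided the constant $C$ in the theorem is large enough. This contradicts (A.8) and $F_k>3F_*$, which proves the claim.

By (A.5) and (∗), $R_f\ge1-o(1)$. A fixed positive multiple of $f$ belongs to $\mathcal F_{\rm sm}$. ∎

**Proof of Theorem 2.4:** Fix $\tau_0\in(0,1/2]$. Both classes contain the zero function, so it suffices to prove $R_f\le C\tau_0+o(1)$ uniformly over the class.

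(b) Lemma A.1 gives $\Lambda=O((n\epsilon)^{-1/3}+\epsilon)\to0$, with constants depending on $\tau_0$. Also $n\epsilon^2\Lambda=O((n^2\epsilon^5)^{1/3}+n\epsilon^3)\to0$. Apply Lemma A.2.

(a) If $\epsilon\le n^{-2/5}$, Lemma A.2 with $K=1$ suffices. So assume $\epsilon>n^{-2/5}$, which gives $n\nu\to\infty$.

By (A.1), $u(t,\cdot)$ is convex. Let $a(x)$ be the vertex chosen at $x$ in a given round. We first show that $x\mapsto x+a(x)/n$ is injective. If $a(x)\ne a(x')$, the sign rule gives
$$(Du(x)-Du(x'))\cdot(a(x)-a(x'))>0.$$
Convexity gives $(Du(x)-Du(x'))\cdot(x-x')\ge0$. So the two images differ. They obviously differ if $a(x)=a(x')$ and $x\ne x'$.

Let $L_k=\sum_{i<k}a_i$, so that $X_k=X_0+(L_k+\Xi_k)/n$. Given $\Xi_k$, the variable $L_{k+1}$ is an injective function of $L_k$. Also, $\xi_{k+1}$ is independent of $(L_{k+1},\Xi_k)$. In terms of Shannon entropy $\mathsf H$,
$$\mathsf H(L_{k+1}\mid\Xi_{k+1},\xi_{k+1})=\mathsf H(L_{k+1}\mid\Xi_k)=\mathsf H(L_k\mid\Xi_k).$$
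The conditional mutual informations $I_k=I(L_k;\xi_k\mid\Xi_k)$ therefore telescope:
$$\sum_{k=1}^nI_k=\mathsf H(L_n\mid\Xi_n)\le d\log(n+1).$$
By exchangeability, $E[\xi_k\mid\Xi_k]=\Xi_k/k$. The vector $Du(Z_k)$ is a bounded function of $(L_k,\Xi_k)$, so Pinsker's inequality gives
$$E[Du(Z_k)\cdot\xi_k]\le C\,E\big|E[\xi_k\mid L_k,\Xi_k]\big|\le C\big(k^{-1/2}+\sqrt{I_k}\big).$$

In the notation of Lemma A.2, convexity and Lemma A.1(a) give
$$E_k[Du(Z_{k+1})\cdot\xi_{k+1}]\ge nE_k\big[u(Z_{k+1})-u(Z_k+\bar J/n)\big]\ge\frac{\sigma^2r_k-C(n\nu)^{-1/3}}{2n\nu}.$$
Summing and applying the Cauchy–Schwarz inequality,
$$\frac1n\sum_{k<N}Er_k\le C\epsilon^2\sqrt{n\log n}+C(n\nu)^{-1/3}\to0.$$
Now use (A.3). ∎

**Proof of Theorem 2.5:** Let $f^*=\max_\Gamma f$ and $u_0(t,x)=\max_{a\in\Gamma}f(x+(1-t)a)$. By (A.1), $u_\epsilon\to u_0$ uniformly for $t\le1$.

Fix $\tau_0\in(0,1/2]$. Since the maximizer is unique, there is $\iota>0$ such that $\{z\in\Gamma:f(z)\ge f^*-\iota\}$ has diameter less than $\tau_0\min_j(\overline\mu_j-\underline\mu_j)$. Consider the compact set
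$$\mathcal K=\{(t,x):0\le t\le1-\tau_0,\ x\in t\Gamma,\ u_0(t,x)\ge f^*-\iota\}.$$
At a point of $\mathcal K$, no two maximizers $z$ of $f$ on the box $x+(1-t)\Gamma\subset\Gamma$ lie on opposite faces. By first-order optimality, their gradients lie in one closed orthant, on which $H$ is linear.

By Danskin's theorem, the subdifferential of $u_0$ is the convex hull of the vectors $(-H(Df(z)),Df(z))$. Hence every subgradient $(q,p)$ at a point of $\mathcal K$ satisfies $q+H(p)=0$.

If $Z^\epsilon\to Z\in\mathcal K$, then passing to the limit in (A.2), with $\tau_0/2$ in place of $\tau_0$, shows that every limit point of $\nabla u_\epsilon(Z^\epsilon)$ is such a subgradient. By compactness, $\Phi_k=o(1)$ uniformly over those $k\le N$ for which $\operatorname{dist}(X_k,t_k\Gamma)=O(n^{-1/4})$ and $u(Z_k)\ge f^*-\iota$.

By Doob's inequality, with probability $1-o(1)$ both $|\Xi_k|$ and $|\sum_{i<k}Du(Z_i)\cdot\xi_{i+1}|$ stay below $n^{3/4}$. On this event the distance condition holds for all $k$. By (A.2),
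$$u(Z_k)\ge u(Z_0)+\frac1n\sum_{i<k}\Phi_i-o(1).$$
Since $u(Z_0)=f^*+o(1)$, induction on $k$ gives $u(Z_k)\ge f^*-o(1)$ for all $k\le N$. Thus $Ef(X_n)\ge f^*-C\tau_0-o(1)$, and $\tau_0$ is arbitrary.

Conversely, $Ef(X_n)\le f^*+E\operatorname{dist}(X_n,\Gamma)=f^*+o(1)$. ∎
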